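# How many followers can choose their own step sizes in parallel splitting augmented Lagrangian methods?

Claude

*Autonomous unpublished manuscript*

**Abstract** In He's parallel splitting augmented Lagrangian method, a leader updates the multiplier and $p$ followers solve subproblems simultaneously. The original analysis stops at $p=3$. Later work removed this limit by giving everybody one common relaxation step. We ask how many followers may choose their own constant steps, subject only to an upper bound, if the method must converge on all solvable monotone structured variational inequalities with full-column-rank blocks. The answer is four for scalar steps and three for matrix steps. If the leader may adapt its constant scalar step to the followers' steps, the answers become five and four. Beyond these numbers, arbitrarily small steps can diverge on strongly monotone linear problems. For arbitrary $p$, scalar steps below $2/p$ and a sufficiently slow leader, we give an explicit measure of imbalance whose critical value is exactly 4. For large $p$, the ratio of steps that can always be tolerated is $1+(4+o(1))/\sqrt p$.

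**Keywords** Augmented Lagrangian method · Structured variational inequalities · Parallel splitting · Uncoordinated step sizes

## 1 Introduction

Consider the structured variational inequality with $p\ge2$ separable operators: find $w=(x_1,\dots,x_p,\lambda)$, with $x_j\in\mathcal X_j\subset\mathbb R^{n_j}$ and $\lambda\in\mathbb R^m$, such that

$$
(x_j'-x_j)^T[f_j(x_j)-A_j^T\lambda]\ge0\quad\forall x_j'\in\mathcal X_j,\ j=1,\dots,p,\qquad \sum_{j=1}^pA_jx_j=b. \tag{1.1}
$$

He [7] interprets (1.1) as an equilibrium problem with one leader and $p$ followers. Fix a symmetric positive definite matrix $H$. Given $w^k$, follower $j$ finds $\tilde x_j^k\in\mathcal X_j$ such that

$$
(x_j'-\tilde x_j^k)^T\Big\{f_j(\tilde x_j^k)-A_j^T\Big[\lambda^k-H\Big(A_j\tilde x_j^k+\sum_{i\ne j}A_ix_i^k-b\Big)\Big]\Big\}\ge0\quad\forall x_j'\in\mathcal X_j. \tag{1.2}
$$

The leader then forms

$$
\tilde\lambda^k=\lambda^k-H\Big(\sum_jA_j\tilde x_j^k-b\Big). \tag{1.3}
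$$

The new iterate in [7] is $w^k-\alpha_kG^{-1}M(w^k-\tilde w^k)$. Here $G$ is an arbitrary symmetric positive definite matrix, and $M=\operatorname{diag}(A_1^THA_1,A_2^THA_2,H^{-1})$ when $p=2$. The descent estimate has the constant $(2-\sqrt p)/2$, so the argument ends at $p=3$. He, Hou and Yuan [8] later treated convex programs with any number of blocks, using one relaxation step for all variables. This suggests that the limit was only a feature of the proof.

A common step, however, gives up the freedom in $G$. Keep $M$ block diagonal for every $p$. Let $G$ be block diagonal too, with last block a multiple of $H^{-1}$, and let $\alpha_k$ be constant. The update becomes

$$
x_j^{k+1}=x_j^k-S_j(x_j^k-\tilde x_j^k),\qquad \lambda^{k+1}=\lambda^k-\alpha_0(\lambda^k-\tilde\lambda^k), \tag{1.4}
$$

where $\alpha_0>0$ and $S_j=G_j^{-1}A_j^THA_j$ for some symmetric positive definite $G_j$. We call $S_j$ a *matrix step*; its eigenvalues are real and positive. The case $S_j=\alpha_jI$ is a *scalar step*. In (1.4) every follower moves towards its own answer at its own pace. How many followers can be given this freedom?

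We distinguish two kinds of leader.

- With an *uninformed* leader, we ask for a bound $\bar\alpha>0$ such that the method converges on all problems whenever $\alpha_0$ and the eigenvalues of all $S_j$ are below $\bar\alpha$.
- With an *informed* leader, the followers again choose any steps below a bound. The leader may then select $\alpha_0$ knowing $S_j$, $A_j$ and $H$, but not $f_j$ or $\mathcal X_j$.

Theorems 3.2, 3.3 and 4.1 show that such a bound exists exactly in the following cases.

| | uninformed leader | informed leader |
|---|---|---|
| matrix steps | $p\le3$ | $p\le4$ |
| scalar steps | $p\le4$ | $p\le5$ |

Thus the limit of three followers is real for (1.4) when $G$ is left free. The counterexamples need only diagonal $G$.

All problems in this paper satisfy the following conditions.

**Assumption A**

- Each $\mathcal X_j$ is nonempty, closed and convex, and $f_j$ is continuous and monotone on $\mathcal X_j$.
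- Each $A_j$ has full column rank.
- Problem (1.1) has a solution.

Subproblem (1.2) is then strongly monotone and has a unique solution [4, Theorem 2.3.3].

For scalar steps $\alpha_1,\dots,\alpha_p\in(0,2)$, we write $\beta_j=1-\alpha_j/2$ for $j=0,\dots,p$ and define the *imbalance*

$$
\Delta=\min_{t\in\mathbb R}\sum_{j=1}^p\frac{(1-t\alpha_j)^2}{\beta_j}
=\sum_{j=1}^p\beta_j-\frac{\big(\sum_{j=1}^p\alpha_j\big)^2}{\sum_{j=1}^p\alpha_j^2/\beta_j}. \tag{1.5}
$$

The second form follows from $1-t\alpha_j=\beta_j-(t-\frac12)\alpha_j$. The imbalance vanishes exactly when the followers' steps are equal. We also put

$$
\bar\alpha_p=2\big(1-\sqrt{1-1/p}\,\big).
$$

## 2 The method and its relation to earlier work

### 2.1 The method

**Parallel splitting with individual step sizes**

**Step 0.** Choose $w^0$, the followers' steps $S_1,\dots,S_p$ and the leader's step $\alpha_0$. Set $k=0$.

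**Step 1.** Solve the $p$ subproblems (1.2) in parallel and compute $\tilde\lambda^k$ by (1.3).

**Step 2.** If $\tilde w^k=w^k$, stop.

**Step 3.** Compute $w^{k+1}$ by (1.4), increase $k$ by one and return to Step 1.

*Remark 2.1* By (1.2) and (1.3), $\tilde w^k=w^k$ if and only if $w^k$ solves (1.1). Hence the solutions are exactly the fixed points of the iteration.

*Remark 2.2* Let $N_j=A_j^THA_j$. Replace $x_j$, $\lambda$, $A_j$, $b$ by $N_j^{1/2}x_j$, $H^{-1/2}\lambda$, $H^{1/2}A_jN_j^{-1/2}$, $H^{1/2}b$, and transform $f_j$ and $\mathcal X_j$ accordingly. This preserves Assumption A, the iteration and the eigenvalues of $S_j$. We may therefore assume in all proofs that

$$
H=I,\qquad A_j^TA_j=I,\qquad S_j=S_j^T\succ0 .
$$

### 2.2 Relation to existing methods

The closest result is that of He, Hou and Yuan [8]. For convex programs, they prove convergence of (1.4) when all steps equal one number $\alpha<2(1-\sqrt{p/(p+1)})$. Other parallel schemes for large $p$ add proximal terms [3] or use a rank-two correction that couples the blocks [9]. Hong and Luo [10] analyze a Jacobi scheme with the common primal step $1/p$ and a small multiplier step that depends on an error bound for the problem. None of these results allows independently chosen relaxation steps in (1.4).

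Stability under all speeds of adjustment is a classical question in economics [2]. For continuous-time Cournot dynamics with scalar strategies, al-Nowaihi and Levine [1], re-examining Hahn [6], obtained global stability for at most five firms. That model has no coupling constraint or multiplier, but it is a precedent for the number five in our table. The recent preprint [12] shows that unequal speeds can destroy convergence of continuous best-response dynamics in other classes of games.

The extra term $c\|s\|^2$ in our distance function occurs, with a fixed coefficient, in the three-block analysis of [7] and in [8]. Testing an iteration on complex exponentials is a standard device of control theory; see [11] for control methods in the analysis of algorithms.

## 3 Convergence of the method

### 3.1 The key inequality

Let $\sigma_j$ be the smallest eigenvalue of $S_j$, and set

$$
\hat S_j=A_jS_jA_j^T+\sigma_j(I-A_jA_j^T).
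$$

This symmetric $m\times m$ matrix has the same set of eigenvalues as $S_j$ and satisfies $\hat S_jA_j=A_jS_j$. For a scalar step it equals $\alpha_jI$.

For $c\in\mathbb R$ and vectors $e_j,\ell,d_j,r\in\mathbb R^m$, write

$$
s=\sum_je_j,\qquad D=\sum_jd_j,\qquad E=\sum_j\hat S_jd_j,
$$

and define

$$
V_c(e,\ell)=\sum_j\langle e_j,\hat S_j^{-1}e_j\rangle+\frac{\|\ell\|^2}{\alpha_0}+c\|s\|^2,
$$

$$
Q_0(r,d)=\beta_0\|r\|^2-\langle r,D\rangle+\sum_j\big\langle d_j,(I-\tfrac12\hat S_j)d_j\big\rangle,
$$

$$
R(r,d)=\langle D-\tfrac12E-r,\,E\rangle,\qquad Q_c=Q_0+cR .
$$

**Lemma 3.1** *Let $w,w'$ be any two points, with predictors $\tilde w,\tilde w'$. Put*

$$
e_j=A_j(x_j-x_j'),\quad \ell=\lambda-\lambda',\quad d_j=A_j(\tilde x_j-\tilde x_j')-e_j,\quad r=s+D.
$$

*If $e^+,\ell^+$ are the corresponding differences after one iteration, then*

$$
V_c(e^+,\ell^+)\le V_c(e,\ell)-2Q_c(r,d). \tag{3.1}
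$$

*Proof* Use each of $\tilde x_j,\tilde x_j'$ as the test point in the other's subproblem (1.2). Adding the two inequalities and using monotonicity gives

$$
\langle e_j+d_j,\ \ell-s-d_j\rangle\ge0 .
$$

Summing over $j$ and using $s=r-D$, we obtain

$$
\langle r,\ell\rangle-\sum_j\langle e_j,d_j\rangle\ge\|r\|^2-\langle r,D\rangle+\sum_j\|d_j\|^2. \tag{3.2}
$$

By (1.4), $e_j^+=e_j+\hat S_jd_j$ and $\ell^+=\ell-\alpha_0r$. Therefore

$$
V_0(e,\ell)-V_0(e^+,\ell^+)=2\langle r,\ell\rangle-2\sum_j\langle e_j,d_j\rangle-\alpha_0\|r\|^2-\sum_j\langle d_j,\hat S_jd_j\rangle,
$$

which is at least $2Q_0(r,d)$ by (3.2). Finally, $s^+=s+E$ gives $\|s\|^2-\|s^+\|^2=2R(r,d)$. □

**Lemma 3.2** *Suppose that the eigenvalues of all $S_j$ lie in $(0,2)$ and that $Q_c$ is positive definite for some $c\in\mathbb R$. Then, from every starting point, $\{w^k\}$ converges to a solution of (1.1), and $\|w^k-\tilde w^k\|^2=o(1/k)$.*

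*Proof* Since $c$ may be negative, we first show that $V_c$ is positive definite. Let $Le=((I-\hat S_j)e_j)_j$. Direct expansion gives

$$
V_c(e,0)-V_c(Le,0)=2Q_c(0,-e).
$$

Since $L^ke\to0$, we get $V_c(e,0)=2\sum_{k\ge0}Q_c(0,-L^ke)>0$ for $e\ne0$. Hence $V_c$ is positive definite, and it defines a norm on the differences $w-w'$.

Apply (3.1) with $w=w^k$ and $w'$ a solution. Then $d_j=A_j(\tilde x_j^k-x_j^k)$ and $r=\lambda^k-\tilde\lambda^k$. It follows that $\{w^k\}$ is bounded and $\sum_k\|w^k-\tilde w^k\|^2<\infty$. Passing to the limit in (1.2) and (1.3) shows that every cluster point solves (1.1). The $V_c$-distance from $w^k$ to such a point is nonincreasing, so the whole sequence converges.

Now apply (3.1) to the pair $w^k,w^{k+1}$. The squared $V_c$-norm of $w^k-w^{k+1}$ is nonincreasing and summable, hence $o(1/k)$. It is comparable to $\|w^k-\tilde w^k\|^2$ by (1.4). □

We call a choice of steps *safe* if the conclusion of Lemma 3.2 holds for every problem satisfying Assumption A.

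### 3.2 Scalar steps

We use Finsler's theorem [5]: if $Q_0$ and $R$ are real quadratic forms and $Q_0(z)>0$ whenever $z\ne0$ and $R(z)=0$, then $Q_0+cR$ is positive definite for some real $c$.

**Theorem 3.1** *Scalar steps $\alpha_0,\dots,\alpha_p\in(0,2)$ are safe if*

$$
\beta_0\beta_j>1-\frac1p\quad(j=1,\dots,p)\qquad\text{and}\qquad \Delta+2\alpha_0<4. \tag{3.3}
$$

*Proof* For scalar steps, $Q_0$ and $R$ are sums of identical forms over the $m$ coordinates. It is therefore enough to take $m=1$. Then

$$
R=\Big(\sum_j\beta_jd_j-r\Big)\Big(\sum_j\alpha_jd_j\Big),
$$

so the zero set of $R$ is the union of two hyperplanes. We show that $Q_0$ is positive definite on each. Put $Z=\sum_j\beta_jd_j^2$.

On the hyperplane $\sum_j\alpha_jd_j=0$, we have $D=\sum_j(1-t\alpha_j)d_j$ for every $t$. The Cauchy–Schwarz inequality and (1.5) give $D^2\le\Delta Z$. Thus

$$
Q_0\ge\beta_0r^2-|r|\sqrt{\Delta Z}+Z,
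$$

which is positive for $(r,d)\ne0$ because $\Delta<4\beta_0$.

On the hyperplane $r=\sum_j\beta_jd_j$, put $\gamma_j=1-\beta_0\beta_j\in(0,1/p)$ and $\Gamma=\sum_j\gamma_j<1$. Then

$$
Q_0=Z-\Big(\sum_j\beta_jd_j\Big)\Big(\sum_j\gamma_jd_j\Big).
$$

For any vectors $a,a',z$ we have $(a^Tz)(a'^Tz)\le\frac12(a^Ta'+\|a\|\|a'\|)\|z\|^2$. Take $a_j=\sqrt{\beta_j}$, $a_j'=\gamma_j/\sqrt{\beta_j}$ and $z_j=\sqrt{\beta_j}\,d_j$. Then $a^Ta'=\Gamma<1$, and

$$
\|a\|^2\|a'\|^2=\sum_j(1-\gamma_j)\sum_j\frac{\gamma_j^2}{1-\gamma_j}\le\frac{(p-\Gamma)\Gamma}{p-1}<1 .
$$

Hence $Q_0>0$ for $d\ne0$. Finsler's theorem and Lemma 3.2 complete the proof. □

**Theorem 3.2** *Scalar steps $\alpha_0,\dots,\alpha_p\in(0,\bar\alpha_p)$ are safe in each of the following cases:*

*(a) $p\le4$;*

*(b) $p=5$ and $\alpha_0\le\min_{j\ge1}\alpha_j$;*

*(c) $p\ge3$ and*

$$
\varrho:=\frac{\max_{j\ge1}\alpha_j}{\min_{j\ge1}\alpha_j}\le\frac{p+2\sqrt{p-1}}{p-2\sqrt{p-1}} .
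$$

*Proof* The bound $\bar\alpha_p$ gives the first condition in (3.3). Let $\alpha_1$ be the largest follower step, and note that $\alpha_1<1$. Taking $t=1/\alpha_1$ in (1.5) yields

$$
\Delta\le\sum_{j\ge2}\frac{1-\alpha_j}{\beta_j}<p-1-\frac12\sum_{j\ge2}\alpha_j .
$$

This proves (b). It also proves (a), since $p-1+2\bar\alpha_p<4$ for $p=2,3,4$.

For (c), the hypothesis says that $(\varrho-1)/(\varrho+1)\le2\sqrt{p-1}/p$. Take $t=2/(\alpha_1+\min_{j\ge1}\alpha_j)$. Then

$$
\Delta\le\frac p{\beta_1}\Big(\frac{\varrho-1}{\varrho+1}\Big)^2\le\frac{4(1-1/p)}{\beta_1}<4\beta_0. \qquad\square
$$

### 3.3 Matrix steps

Part (a) of the next theorem is He's estimate [7], applied with the block-diagonal $M$ and constant steps. Part (b) treats the case in which his constant vanishes.

**Theorem 3.3** *Matrix steps are safe in each of the following cases:*

*(a) $p\le3$, and $\alpha_0$ and the eigenvalues of all $S_j$ lie in $(0,2-\sqrt p)$;*

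*(b) $p=4$, the eigenvalues of all $S_j$ lie in $[\sigma,\frac14]$, and $0<\alpha_0<\sigma/2$.*

*Proof* Write $\|d\|^2=\sum_j\|d_j\|^2$.

(a) Let $\alpha$ be the largest of $\alpha_0$ and the eigenvalues. Since $\|D\|\le\sqrt p\,\|d\|$,

$$
Q_0\ge\frac{2-\sqrt p-\alpha}{2}\big(\|r\|^2+\|d\|^2\big).
$$

Lemma 3.2 applies with $c=0$.

(b) Put $\xi_j=d_j-r/2$ and $T=\sum_j\langle d_j,\hat S_jd_j\rangle$. Because $p=4$,

$$
Q_0=\|\xi\|^2-\tfrac12T-\tfrac12\alpha_0\|r\|^2 .
$$

For each $j$ we have $D-r=2d_j+\eta_j$, where $\eta_j=\sum_i\xi_i-2\xi_j$ and $\sum_j\|\eta_j\|^2=4\|\xi\|^2$. Also $\sum_j\|\hat S_jd_j\|^2\le T/4$, and so $\|E\|^2\le T$. Consequently

$$
R=2T+\sum_j\langle\eta_j,\hat S_jd_j\rangle-\tfrac12\|E\|^2\ge\tfrac32T-\|\xi\|\sqrt T\ge T-\tfrac12\|\xi\|^2 .
$$

Using $T\ge\sigma\|d\|^2$ and $\|r\|^2\le2\|d\|^2+2\|\xi\|^2$, we conclude that

$$
Q_1\ge(\tfrac12-\alpha_0)\|\xi\|^2+(\tfrac12\sigma-\alpha_0)\|d\|^2 .
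$$

Thus $Q_1$ is positive definite, and Lemma 3.2 applies. □

## 4 Divergence for problems with more separable operators

We call a choice of steps *unstable* if, for some problem with $H=I$, $b=0$, $\mathcal X_j=\mathbb R^{n_j}$ and linear strongly monotone $f_j$, the iterates grow geometrically from some starting point. The iteration is then linear with spectral radius greater than one, so it diverges from almost every starting point.

### 4.1 A test for instability

We identify $\mathbb C$ with $\mathbb R^2$. Multiplication by $\omega\in\mathbb C$ is then a real linear operator, and it is strongly monotone when $\operatorname{Re}\omega>0$.

Let $A_1,\dots,A_p$ be real matrices with orthonormal columns, acting on complex vectors. Denote all their columns by $v_l$. Divide the columns into classes $I_1,\dots,I_N$, and give the step $\alpha_j\in(0,2)$ to every coordinate in class $I_j$. All step matrices are thus diagonal. Assume that there are a real vector $u$ and *weights* $q_j>0$ such that

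$$
v_l^Tu\ne0\ \text{ for all }l,\qquad\sum_{l\in I_j}(v_l^Tu)v_l=q_ju\ \text{ for all }j. \tag{4.1}
$$

For scalar steps we take $A_1=\dots=A_p=1$ and $u=1$. Then $q_j$ is simply the number of followers in class $j$.

For $\kappa\in\mathbb R$, define

$$
\nu_j=\beta_j-\mathrm i\kappa\alpha_j\quad(0\le j\le N),\qquad g_j=\frac{(\nu_0\nu_j-1)\bar\nu_j}{\beta_j}\quad(1\le j\le N).
$$

**Lemma 4.1** *The steps are unstable if, for some real $\kappa$, there are $z_1,\dots,z_N\in\mathbb C$ with*

$$
\operatorname{Re}(\nu_jz_j)>\beta_j|z_j|^2\quad(1\le j\le N),\qquad\sum_jq_j(1-\nu_0\nu_j)z_j=1. \tag{4.2}
$$

*Such numbers exist whenever*

$$
\Big|2+\sum_jq_jg_j\Big|<\sum_jq_j|g_j|. \tag{4.3}
$$

*Proof* Let the operators multiply coordinate $l$ by a number $\omega_l$ to be chosen. The columns within a block are orthonormal, so (1.2) reads

$$
\omega_l\tilde x_l^k=v_l^T\mu^k-(\tilde x_l^k-x_l^k),\qquad \mu^k=\lambda^k-\sum_{l'}x_{l'}^kv_{l'}. \tag{4.4}
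$$

For $\zeta\ne1$, put $\nu_j(\zeta)=1+\alpha_j/(\zeta-1)$. For $l\in I_j$, put $d_l=z_jv_l^Tu$ and

$$
x_l^k=\frac{\zeta^k\alpha_jd_l}{\zeta-1},\qquad\tilde x_l^k=\zeta^k\nu_j(\zeta)d_l,\qquad\lambda^k=-\frac{\alpha_0}{\zeta-1}\sum_{l'}\tilde x_{l'}^kv_{l'}.
$$

These sequences satisfy (1.3) and (1.4). By (4.1),

$$
\mu^k=\zeta^k\psi(\zeta)u,\qquad\psi(\zeta)=\sum_jq_j\big(1-\nu_0(\zeta)\nu_j(\zeta)\big)z_j .
$$

Hence (4.4) holds with

$$
\omega_l=\frac{\psi(\zeta)-z_j}{\nu_j(\zeta)z_j}\qquad(l\in I_j).
$$

Define $\zeta_0$ by $1/(\zeta_0-1)=-\frac12-\mathrm i\kappa$. Then $|\zeta_0|=1$ and $\nu_j(\zeta_0)=\nu_j$. By (4.2), $\psi(\zeta_0)=1$ and $\nu_jz_j\ne0$, and at $\zeta_0$

$$
\operatorname{Re}\omega_l=\frac{\operatorname{Re}(\nu_jz_j)-\beta_j|z_j|^2}{|\nu_jz_j|^2}>0 .
$$

These inequalities persist at a nearby $\zeta$ with $|\zeta|>1$. For that $\zeta$, the operators are strongly monotone and the iterates grow like $|\zeta|^k$.

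Finally, the $j$-th inequality in (4.2) describes the open disk with center $\bar\nu_j/(2\beta_j)$ and radius $|\nu_j|/(2\beta_j)$. Under (4.3), the sum in (4.2) therefore ranges over the open disk with center $-\frac12\sum_jq_jg_j$ and radius $\frac12\sum_jq_j|g_j|$, and this disk contains $1$. □

*Remark 4.1* For $\kappa=0$, we have $g_j=\beta_0\beta_j-1<0$, and (4.3) becomes

$$
\sum_jq_j(1-\beta_0\beta_j)>1. \tag{4.5}
$$

In particular, a common step $\alpha\in(\bar\alpha_p,2)$ is unstable. The bound $\bar\alpha_p$ in Theorem 3.2 therefore cannot be enlarged. For $p\le4$, independent scalar steps are safe in the same open range as a common step.

### 4.2 One fast class and one slow class

**Lemma 4.2** *Consider two classes: the first has weight $h\in(0,1]$ and a fixed step $\alpha_1\in(0,1]$, and the second has weight $q\ge2$ and step $\alpha_2=\delta$.*

*(i) If $\alpha_0>0$ and $q>4\beta_0$, the steps are unstable for all sufficiently small $\delta>0$.*

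*(ii) If $q>2+\sqrt5$, there is $\delta_0=\delta_0(q,h,\alpha_1)>0$ such that the steps are unstable for all $\delta\in(0,\delta_0)$ and all $\alpha_0>0$.*

*Proof* Let $\delta\le1$. If $\alpha_0>1$, then $\beta_0\beta_j<\frac12$ and (4.5) holds. We may thus assume $\alpha_0\le1$, so that $\frac12\le\beta_j\le1$ for $j=0,1,2$.

Put $\theta_j=1/\nu_j$ and $y_j=\nu_jz_j$. Conditions (4.2) become

$$
\operatorname{Re}y_j>\beta_j|\theta_j|^2|y_j|^2\quad(j=1,2), \tag{4.6}
$$

$$
h(1-\theta_0\theta_1)y_1+q(1-\theta_0\theta_2)y_2=-\theta_0. \tag{4.7}
$$

Let $B=\beta_0\beta_2$, and choose $\kappa=\sqrt{B/(\alpha_0\delta)}$. Then $\nu_0\nu_2$ is purely imaginary, and

$$
\theta_0\theta_2=\mathrm it,\qquad t=\frac1{\kappa(\alpha_0\beta_2+\delta\beta_0)}\le\frac1{2B}.
$$

For $j=2$, (4.6) is the open disk whose center and radius both equal

$$
\rho=\frac{|\nu_2|^2}{2\beta_2}=\frac{|\theta_0|^2}{2\beta_2t^2}.
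$$

We first take the boundary point $y_2=\rho\big(1-(1+\mathrm it)/\sqrt{1+t^2}\big)$. Since $\nu_0\nu_1$ is not real, (4.7) determines

$$
y_1=\frac{\chi}{h(1-\theta_0\theta_1)},\qquad\chi=-\theta_0+q\rho\big(\sqrt{1+t^2}-1+\mathrm it\big).
$$

Using $\operatorname{Re}\theta_0=\beta_0|\theta_0|^2$ and $\rho t=|\theta_0||\nu_2|/(2\beta_2)$, we find

$$
\operatorname{Re}\chi=\beta_0|\theta_0|^2K,\qquad K=\frac q{2B(1+\sqrt{1+t^2})}-1,
$$

$$
|\chi|\le|\theta_0|+2q\rho t\le2(1+q)|\theta_0||\nu_2| .
$$

For $j=1$, (4.6) is equivalent to

$$
\operatorname{Re}\big[\chi(1-\overline{\theta_0\theta_1})\big]>\beta_1|\theta_1|^2|\chi|^2/h .
$$

It therefore holds if

$$
\beta_0K>\varepsilon+\varepsilon^2/h,\qquad\varepsilon=2(1+q)\frac{|\nu_2|}{|\nu_1|}. \tag{4.8}
$$

When (4.8) holds, we can move $y_2$ slightly into its disk and solve (4.7) again for $y_1$. Both inequalities in (4.6) are then strict, and Lemma 4.1 applies.

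It remains to verify (4.8). Since $1/\kappa\le2\sqrt\delta$,

$$
\frac{|\nu_2|}{|\nu_1|}\le\frac{1+\kappa\delta}{\kappa\alpha_1}\le\frac{2\sqrt\delta+\delta}{\alpha_1}.
$$

Thus $\varepsilon\to0$ as $\delta\to0$, uniformly in $\alpha_0\in(0,1]$.

In case (i), $\alpha_0$ is fixed. Hence $t\to0$ and $K\to q/(4\beta_0)-1>0$.

In case (ii), the bounds $t\le1/(2B)$ and $B\le1$ give

$$
2B(1+\sqrt{1+t^2})\le2B+\sqrt{4B^2+1}\le2+\sqrt5 .
$$

Hence $K\ge q/(2+\sqrt5)-1>0$, uniformly in $\alpha_0$. This proves (4.8) for small $\delta$ in both cases. □

**Theorem 4.1** *Fix any $\alpha_1\in(0,1]$, however small.*

*(a) Let $p\ge5$ and $\alpha_0>0$. The scalar steps $(\alpha_1,\delta,\dots,\delta)$ are unstable for all sufficiently small $\delta>0$.*

*(b) If $p\ge6$, the bound on $\delta$ in (a) can be chosen independently of $\alpha_0$.*

*(c) Let $p\ge4$ and $\alpha_0>0$. There are matrices $A_j$ with orthonormal columns and diagonal steps with entries in $\{\alpha_1,\delta\}$ that are unstable for all sufficiently small $\delta>0$.*

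*(d) If $p\ge5$, the matrices $A_j$ and the bound on $\delta$ in (c) can be chosen independently of $\alpha_0$.*

*Proof* For (a) and (b), apply Lemma 4.2 with $h=1$ and $q=p-1$. We have $q\ge4>4\beta_0$ when $p\ge5$, and $q\ge5>2+\sqrt5$ when $p\ge6$.

For (c) and (d), let $0<\phi<\pi/4$ and take

$$
A_1=\begin{pmatrix}\sin\phi&\cos\phi\\ \cos\phi&-\sin\phi\end{pmatrix},\quad
A_2=\begin{pmatrix}-\sin\phi&\cos\phi\\ \cos\phi&\sin\phi\end{pmatrix},\quad
A_3=\dots=A_p=u=\begin{pmatrix}1\\0\end{pmatrix}.
$$

Give the step $\alpha_1$ to the first columns of $A_1$ and $A_2$, and the step $\delta$ to all other columns. Then (4.1) holds with weights $h=2\sin^2\phi$ and $q=p-h$.

For (c), choose $h<\min\{1,2\alpha_0\}$, so that $q\ge4-h>4\beta_0$. For (d), choose $h=\frac12$, so that $q\ge\frac92>2+\sqrt5$. □

Together with Theorems 3.2 and 3.3, this establishes the table in Sect. 1.

*Remark 4.2* The steps need not be extreme. Take $p=6$, $\alpha_1=0.1$ and $\alpha_0=\alpha_2=\dots=\alpha_6=0.005$. At $\kappa=200$, the two sides of (4.3) are $626.17$ and $626.27$ to two decimals. The mixture is therefore unstable, although each of the two values is safe as a common step.

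*Remark 4.3* In cases (b) and (d), with $\alpha_0\le1$, even a variable common factor like $\alpha_k$ in [7] cannot help. To see this, use $\zeta_0=1+\mathrm i/\kappa$ in Lemma 4.1, for which $\nu_j=1-\mathrm i\kappa\alpha_j$. The proofs of Lemmas 4.1 and 4.2(ii) hold with every $\beta_j$ replaced by $1$, and the nearby $\zeta$ can be chosen with $\operatorname{Re}\zeta>1$. If all steps at iteration $k$ are multiplied by any $\tau_k\ge0$, the constructed iterate is multiplied by $1+\tau_k(\zeta-1)$, whose modulus is at least one.

### 4.3 The critical imbalance for any number of followers

**Theorem 4.2** *Let $p\ge2$, and fix scalar follower steps $\alpha_1,\dots,\alpha_p\in(0,2/p)$.*

*(a) If $\Delta<4$, the steps are safe for all sufficiently small $\alpha_0>0$.*

*(b) If $\Delta>4$, the steps are unstable for all sufficiently small $\alpha_0>0$.*

*Proof* Since $\beta_j>1-1/p$ for $j\ge1$, part (a) follows from Theorem 3.1.

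For (b), let every follower form its own class. Both sides of (4.3) are continuous in $\alpha_0$, so it suffices to find $\kappa$ for which (4.3) holds at $\alpha_0=0$. There $g_j=-(\frac12+\mathrm i\kappa)\alpha_j\bar\nu_j/\beta_j$. Put

$$
a=\sum_j\alpha_j,\qquad\Lambda=\sum_j\alpha_j^2/\beta_j .
$$

After division by $|\frac12+\mathrm i\kappa|$, inequality (4.3) reads

$$
\Big|a+\mathrm i\kappa\Lambda-\frac2{\frac12+\mathrm i\kappa}\Big|<\sum_j\frac{\alpha_j}{\beta_j}\sqrt{\beta_j^2+\kappa^2\alpha_j^2}.
$$

As $\kappa\to\infty$, the left and right sides are, respectively,

$$
\kappa\Lambda+\frac{4+a^2/\Lambda}{2\kappa}+O(\kappa^{-3})\qquad\text{and}\qquad\kappa\Lambda+\frac{\sum_j\beta_j}{2\kappa}+O(\kappa^{-3}).
$$

By (1.5), the right side minus the left side equals $(\Delta-4)/(2\kappa)+O(\kappa^{-3})$. This is positive for large $\kappa$. □

**Corollary 4.1** *Fix $t>0$, and consider scalar steps $\alpha_0,\dots,\alpha_p\in(0,\bar\alpha_p)$ whose follower steps have ratio $\varrho\le1+t/\sqrt p$. For all sufficiently large $p$:*

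*(a) if $t<4$, every such choice is safe;*

*(b) if $t>4$, there are unstable such choices with arbitrarily small steps.*

*Proof* The ratio allowed in Theorem 3.2(c) is $1+4/\sqrt p+O(1/p)$, which proves (a).

For (b), put $\varrho=1+t/\sqrt p$. Give $n=\lfloor p/2\rfloor$ followers the step $\varrho\delta$ and the others the step $\delta$, where $\delta$ is small. Since $\beta_j<1$, (1.5) gives

$$
\Delta\ge\min_{t'}\sum_j(1-t'\alpha_j)^2=\frac{n(p-n)(\varrho-1)^2}{n\varrho^2+p-n}.
$$

The right side tends to $t^2/4>4$ as $p\to\infty$. Now apply Theorem 4.2(b). □

## 5 Concluding remarks

Parallel splitting works for any number of followers if their steps are coordinated. Without coordination, the number of followers is limited to three, four or five, depending on the kind of step and on what the leader knows. The limit in [7] is exact for the constant-step update (1.4) with freely chosen block-diagonal $G$. For large $p$, a guarantee based on the ratio of scalar steps requires them to agree to a relative accuracy of about $4/\sqrt p$.

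Some questions remain open here. The unstable examples of Sects. 4.2 and 4.3 use operators with a rotational part, so we make no divergence claim for convex minimization from them. Theorem 4.2 leaves the case $\Delta=4$ undecided. For a prescribed $\alpha_0$, we do not determine the whole region of safe steps, and the numerical bounds in Theorem 3.3 are not claimed to be optimal.
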